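# WHEN DOES AVERAGING REMOVE THE NOISE IN MATRIX JOINT DIAGONALIZATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Non-Orthogonal Joint Diagonalization (NOJD) recovers the mixing matrix when the number $N$ of matrices grows at a fixed noise level. The diagonal factors are i.i.d., have finite moments and have modulus of uniqueness below one. The noise is white and Gaussian. We first show that the true un-mixing matrix is an equilibrium of the limiting non-holonomic flow only when the mixing matrix has orthogonal columns. We next consider all smooth, regular equations that are sums over the matrices and involve only the products $BC_iB^T$. For Gaussian diagonal factors, each of them is biased for some mixing matrix. For independent diagonal entries, an equation without bias at small noise levels exists exactly when at most one entry is Gaussian and that entry has non-zero mean. Finally, we allow arbitrary congruence-equivariant estimators. One that is consistent for all laws and all mixing matrices exists if and only if the matrices are at least $4\times4$. It converges at the rate $N^{-1/2}$ at every positive noise level. When the dimension is large relative to the conditioning, the noise covariance can be found by a geodesically convex program.

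**Key words.** Joint Diagonalization, Modulus of Uniqueness, Equivariance, Asymptotic Bias, Identifiability

**AMS subject classifications.** 15A23, 15A69, 62F12, 62H25

## 1. Introduction and a case study.

In NOJD one observes symmetric $n\times n$ matrices

$$C_i=A\Lambda_iA^T+tN_i,\qquad 1\le i\le N,\tag{1.1}$$

with $\Lambda_i$ diagonal, and seeks $A^{-1}$ up to the order and scale of its rows. Afsari [1] studied, among other estimates, the equilibria of a non-holonomic flow. These are the solutions $B$ of

$$\sum_{i=1}^N\big(M_i^\circ M_i\big)^\circ=0,\qquad M_i=BC_iB^T,\tag{1.2}$$

where $X^\circ$ is the off-diagonal part of $X$. He computed the expansion $B=(I+t\Delta)A^{-1}+o(t)$, and showed that $\Delta\to0$ as $N\to\infty$ for i.i.d. data [1, §4.4]. This expresses the usual reason for using many matrices: the noise is averaged out.

That statement concerns the first order in $t$. We ask what happens when $t$ stays fixed. We are especially interested in methods that are *congruence preserving* in the sense of [1], that is, expressed through the $M_i$ alone. Such a method gives the same separation after any invertible linear change of the sensors. *Can a congruence preserving method average out the noise completely?*

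### 1.1. A case study: two sources.

Let $n=2$. Let the diagonal entries of the $\Lambda_i$ be independent with mean zero and variance one, and let the noise be white (see §1.3). Suppose $(A^TA)^{-1}$ has unit diagonal and off-diagonal entry $c\ne0$. Try

$$BA=\begin{bmatrix}1&x\\x&1\end{bmatrix},\qquad y=\frac{2x}{1+x^2}.$$

After division by $N$, the limit of (1.2) reduces to

$$y+4t^2(c+y)(1+cy)=0 .$$

This has a root strictly between $0$ and $-c$, and for small $t$ it gives $x=-2ct^2+O(t^4)$. For $c=t=1/2$ we find $x\approx-0.119$. An interference of about $-18.5$ dB therefore survives infinitely many matrices. We will see that for two or three sources no congruence preserving method removes such errors in all cases, and that for four or more sources one does.

### 1.2. Scope and organization of the paper.

Perturbation bounds for joint diagonalization [1, 6, 9] tend to zero with the size of the noise, and do not address our limit. The bias of pre-whitened orthogonal joint diagonalization is compared with that of NOJD in [2]. Sample complexity in growing dimension, for sample covariance matrices, is studied in [5]. The least-squares fit of [16] does have the correct limiting minimizer in (1.1), because white noise only adds a constant to its criterion. However, it is not congruence preserving, and it relies on knowing the coordinates in which the noise is white.

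Several ideas below have classical sources. The $\Lambda_i$ are incidental parameters in the sense of Neyman and Scott [11]. Equivariant estimating equations for source separation come from [3, 7]. Gaussianity as an obstacle to regression with errors in the variables is due to Reiersøl [12], and the use of higher moments to avoid bias goes back to Geary [8]; see [10] for noisy ICA. Our uniqueness problem resembles that of factor analysis [4], with a Kronecker square in place of the diagonal noise covariance. Section 4 is an analogue of the incoherence theorem for minimum trace factor analysis [13]. To our knowledge, the results below for joint diagonalization are new.

In Section 2 we treat smooth equations that are sums over the matrices. We bound their bias from below, and determine for independent diagonal entries when it can be removed. Section 3 contains the main result, Theorem 3.4, which gives the threshold $n=4$ for arbitrary equivariant estimators. Section 4 gives a convex method under a conditioning assumption, and Section 5 gives examples. The dimension $n\ge2$ is fixed throughout.

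### 1.3. Notations.

$\mathbb S_n$ is the space of real symmetric matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$. We write $E_{kk}=e_ke_k^T$ and $S_{kl}=e_ke_l^T+e_le_k^T$. The operator $Y\otimes Y'$ maps $X$ to $\langle Y',X\rangle Y$. For non-singular $A$, let $\mathcal S_A=\{ADA^T: D\text{ diagonal}\}$. A subspace is *jointly diagonalizable* if it lies in some $\mathcal S_A$.

The $\Lambda_i$ are i.i.d. copies of $\Lambda=\operatorname{diag}(\lambda)$, whose law $\nu$ has finite moments of all orders. Put $R=\mathbb E\lambda\lambda^T$. We always assume $R_{kk}>0$ and

$$|\rho|=\max_{k\ne l}\frac{|R_{kl}|}{\sqrt{R_{kk}R_{ll}}}<1 .$$

This number is the limit of the modulus of uniqueness of [1].

The $N_i$ are i.i.d. copies of $W$, independent of the $\Lambda_i$. Here $W\in\mathbb S_n$ has independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ above it. For $\Gamma=FF^T$, the law of $W_\Gamma=FWF^T$ depends only on $\Gamma$, which we call the *shape* of the noise. Its covariance operator is

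$$\Sigma_\Gamma X=2\Gamma X\Gamma,\qquad\text{so that}\qquad \mathbb E[W_\Gamma]_{kl}[W_\Gamma]_{pq}=\Gamma_{kp}\Gamma_{lq}+\Gamma_{kq}\Gamma_{lp}.\tag{1.3}$$

The error of $B$ is $\operatorname{err}(B)=\inf\|D\Pi BA-I\|_F$, taken over diagonal matrices $D$ and permutations $\Pi$.

## 2. Equations that are sums over the matrices.

Consider

$$\sum_{i=1}^N\psi(BC_iB^T)=0,\tag{2.1}$$

where $\psi:\mathbb S_n\to\mathbb R^{n\times n}$ is $C^2$, and $\psi$ and its first two derivatives grow at most polynomially. The stationarity conditions of any cost $\sum_if(BC_iB^T)$, with $f$ smooth and of polynomially bounded derivatives, have this form. An equation that leaves the scales free, such as (1.2), is completed by $n$ normalizations, for example $\psi_{kk}(M)=M_{kk}^2-R_{kk}$. We allow $\psi$ to depend on $\nu$.

**Definition 2.1.** *The function $\psi$ is regular at $\nu$ if $\mathbb E\psi(\Lambda)=0$ and the linear map $\mathcal JX=\mathbb E\,d\psi(\Lambda)[X\Lambda+\Lambda X^T]$ is invertible on $\mathbb R^{n\times n}$.*

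Regularity says that the noise-free problem has finite sensitivity. Write $B=(I+X)A^{-1}$ and $\Gamma=(A^TA)^{-1}$. The limit of (2.1) is

$$\mathbb E\,\psi\big((I+X)(\Lambda+tW_\Gamma)(I+X)^T\big)=0 .$$

The left side is $C^2$ and even in $t$. For regular $\psi$ and small $t$, the implicit function theorem gives a unique small solution

$$X(t)=t^2\beta(\Gamma)+o(t^2),\qquad \beta(\Gamma)=-\tfrac12\mathcal J^{-1}\,\mathbb E\,d^2\psi(\Lambda)[W_\Gamma,W_\Gamma].\tag{2.2}$$

Fix a small $t$, and apply the uniform law of large numbers to the equation and its derivative in $X$. Almost surely, for large $N$, (2.1) has exactly one root in a fixed neighborhood of $A^{-1}$, and this root tends to $(I+X(t))A^{-1}$. We call a regular $\psi$ *bias-free* if, for every $A$, the matrix $X(t)$ is diagonal for all sufficiently small $t$.

### 2.1. The bias of the known criteria.

For (1.2) we do not need $t$ to be small, and no choice of scale helps.

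**Proposition 2.2.** *Let $t>0$ and let $D$ be non-singular and diagonal. Then $B=DA^{-1}$ solves the limit of (1.2) if and only if the columns of $A$ are orthogonal.*

*Proof.* Here let $\Gamma=BB^T$. By (1.3), $\mathbb E\,M^\circ M=t^2\Phi$, where

$$\Phi=\Gamma^2+(\operatorname{tr}\Gamma)\Gamma-2\operatorname{diag}(\Gamma)\,\Gamma .$$

If $\Gamma$ is diagonal, so is $\Phi$. Conversely, put $O=\Gamma^\circ$. Expanding $\Gamma=O+\operatorname{diag}(\Gamma)$ gives

$$\operatorname{tr}(O\Phi)=\operatorname{tr}\big(O\,(O+(\operatorname{tr}\Gamma)I)\,O\big).$$

Since $O+(\operatorname{tr}\Gamma)I\succeq\Gamma\succ0$, the condition $\Phi^\circ=0$ forces $O=0$. Finally, $\Gamma=D(A^TA)^{-1}D$ is diagonal exactly when $A^TA$ is. □

With the normalization above, (2.2) becomes

$$\begin{bmatrix}R_{ll}&R_{kl}\\R_{kl}&R_{kk}\end{bmatrix}\begin{bmatrix}\beta_{kl}\\\beta_{lk}\end{bmatrix}=-\begin{bmatrix}\Phi_{kl}\\\Phi_{lk}\end{bmatrix},\qquad k\ne l.\tag{2.3}$$

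The fixed points of the FFDIAG algorithm [17] correspond to $\psi_{kl}=M_{kl}M_{ll}$. They obey (2.3) with $\Phi_{kl}=2\Gamma_{kl}\Gamma_{ll}$.

The other two cost functions of [1] are biased as well. For $J_2=\sum_i\|C_i-B^{-1}\operatorname{diag}(M_i)B^{-T}\|_F^2$, the noise adds to the limit a constant plus $2t^2\sum_{k,l}\Gamma_{kl}^2[\Gamma^{-1}]_{kl}^2$, with $\Gamma=BB^T$. This rational function is not constant, so for almost every $A$ the point $A^{-1}$ is not stationary.

The log-likelihood cost $J_3$ needs positive definite data. Take bounded centered noise with covariance (1.3), and let $\Lambda$ range over a compact set of positive definite matrices. Stationarity requires $\mathbb E\,M_{kl}/M_{kk}=0$ for $k\neq l$. At $A^{-1}$ this expectation equals $-2t^2\Gamma_{kk}\Gamma_{kl}\mathbb E\lambda_k^{-2}+O(t^3)$.

### 2.2. A lower bound for every equation.

Suppose that, for some $k\ne l$ and $\alpha\ne0$, the variable $\xi=\alpha\lambda_l+\alpha'\lambda_k$ and a vector $w\in\mathbb R^n$ satisfy

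$$\mathbb E[\xi\,g(\lambda)]=\mathbb E[w^T\nabla g(\lambda)]\tag{2.4}$$

for all $C^1$ functions $g$ such that $g$ and $\nabla g$ grow polynomially. If $\nu$ is Gaussian, Stein's identity [14] gives (2.4) for any centered $\xi$, with $w=\mathbb E\xi\lambda$. Every pair of indices has a non-trivial centered combination, so (2.4) applies to every Gaussian law.

**Theorem 2.3.** *If (2.4) holds, then every $\psi$ that is regular at $\nu$ satisfies*

$$\sup_{\|A^{-1}\|_2\le1}\big|\beta_{kl}\big((A^TA)^{-1}\big)\big|\ \ge\ \frac{|\alpha|}{18\,\|w\|_1}.$$

*In particular, no equation is bias-free.*

*Proof.* Let $m$ be the supremum. Put $\phi=[\mathcal J^{-1}\psi]_{kl}$ and $q(Y,Y')=\mathbb E\,d^2\phi(\Lambda)[Y,Y']$. The function

$$b(\Gamma)=\beta_{kl}(\Gamma)=-\tfrac12\mathbb E\,q(W_\Gamma,W_\Gamma)$$

is a homogeneous quadratic polynomial. Hence $|b(\Gamma)|\le m\|\Gamma\|_2^2$ for all $\Gamma\succeq0$.

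We first recover $q$ from $b$. For unit vectors $u,v$, put $U=uu^T$, $V=vv^T$ and $Z=uv^T+vu^T$. The matrix $W_{U+V}$ has the law of $W_{11}U+W_{22}V+W_{12}Z$. Therefore

$$b(U+V)=-q(U,U)-q(V,V)-\tfrac12q(Z,Z).$$

Similarly, $b(Y)=-q(Y,Y)$ for every $Y\succeq0$ of rank at most one. Applying this to $U$, $V$ and $U+V\pm Z=(u\pm v)(u\pm v)^T$ gives

$$4q(U,V)=4b(U+V)-b(U+V+Z)-b(U+V-Z)-2b(U)-2b(V).$$

We have $\|U+V\|_2\le2$ and $\|u+v\|^4+\|u-v\|^4\le16$. It follows that $|q(U,V)|\le9m$.

Now take $X=\alpha e_ke_l^T+\alpha'e_le_k^T$, so that $X\Lambda+\Lambda X^T=\xi S_{kl}$. By the definition of $\mathcal J$ and by (2.4),

$$\alpha=\mathbb E\big[\xi\,d\phi(\Lambda)[S_{kl}]\big]=q\big(S_{kl},\operatorname{diag}(w)\big).$$

The matrix $S_{kl}$ is a difference of two rank-one orthogonal projections, and $\operatorname{diag}(w)=\sum_jw_jE_{jj}$. Thus $|\alpha|\le18\|w\|_1m$. □

### 2.3. Independent diagonal entries.

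For independent entries this is the only obstacle. The remedy uses the $n$ scale parameters, which (1.2) leaves free, to cancel the bias. Constants count as Gaussian variables.

**Theorem 2.4.** *Let $\lambda_1,\dots,\lambda_n$ be independent. A bias-free equation exists if and only if at most one $\lambda_l$ is Gaussian and that entry, if present, has non-zero mean.*

*Proof.* If $\lambda_l$ is a centered Gaussian, (2.4) holds with $\xi=\lambda_l$. If $\lambda_k$ and $\lambda_l$ are Gaussian with non-zero means, it holds with $\xi=(\mathbb E\lambda_k)\lambda_l-(\mathbb E\lambda_l)\lambda_k$. Theorem 2.3 therefore gives necessity.

For sufficiency, we claim that each non-Gaussian $\lambda_l$ has a real trigonometric polynomial $g_l$, with arbitrary real frequencies, such that

$$\mathbb Eg_l(\lambda_l)=\mathbb Eg_l'(\lambda_l)=0,\qquad \mathbb E\lambda_lg_l(\lambda_l)\ne0,\qquad \mathbb E\lambda_lg_l''(\lambda_l)\ne0.\tag{2.5}$$

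Let $\chi$ be the characteristic function of $\lambda_l$. If the third functional in (2.5) were a combination of the first two, testing on $e^{i\omega x}$ would give $-i\chi'=(a+ib\omega)\chi$ with real $a,b$. Then $\lambda_l$ would be Gaussian. If the fourth were such a combination, we would get $i\omega^2\chi'=(a+ib\omega)\chi$. Letting $\omega\to0$ gives $a=b=0$, and then $\lambda_l=0$. So neither functional vanishes on the common kernel of the first two. A vector space is not the union of two proper subspaces, and the claim follows.

For non-Gaussian $\lambda_l$, define column $l$ of $\psi$ by

$$\psi_{kl}(M)=M_{kl}\,g_l(M_{ll})\quad(k\ne l),\qquad \psi_{ll}(M)=g_l'(M_{ll}).\tag{2.6}$$

For the Gaussian entry, if there is one, use $\psi_{kl}=M_{kl}$ and $\psi_{ll}=M_{ll}-\mathbb E\lambda_l$.

Clearly $\mathbb E\psi(\Lambda)=0$. In a non-Gaussian column, independence gives

$$[\mathcal JX]_{kl}=X_{kl}\,\mathbb E\lambda_lg_l(\lambda_l),\qquad [\mathcal JX]_{ll}=2X_{ll}\,\mathbb E\lambda_lg_l''(\lambda_l).$$

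In the Gaussian column, $[\mathcal JX]_{kl}=X_{kl}\mathbb E\lambda_l+X_{lk}\mathbb E\lambda_k$ and $[\mathcal JX]_{ll}=2X_{ll}\mathbb E\lambda_l$. So $\mathcal J$ is invertible.

For small $t$, the implicit function theorem gives a diagonal $D$ near $I$ such that $M=D(\Lambda+tW_\Gamma)D$ satisfies the $n$ equations $\mathbb E\psi_{ll}(M)=0$. Given $\Lambda$, the matrix $M$ is Gaussian. Its off-diagonal entries are centered, and its covariance does not depend on $\Lambda$. Stein's identity gives, for $k\neq l$,

$$\mathbb E\,M_{kl}g_l(M_{ll})=\operatorname{Cov}(M_{kl},M_{ll}\mid\Lambda)\ \mathbb Eg_l'(M_{ll})=0 .$$

Also $\mathbb EM_{kl}=0$. All the equations hold, so $X(t)=D-I$. □

## 3. Equivariant estimators and uniqueness in noise.

We now give up the form (2.1). An *estimator* assigns a set of matrices $B$ to the data. It is *equivariant* if replacing every $C_i$ by $FC_iF^T$, with $F$ non-singular, multiplies this set on the right by $F^{-1}$. It is *consistent* if the set is non-empty with probability tending to one, and its largest error tends to zero in probability.

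An equivariant estimator that handles white noise must also handle $W_G$ for every unknown $G\succ0$. So the issue is whether the signal can be told apart from noise of unknown shape. For $C=A\Lambda A^T+W_G$, the second moment is

$$K=\mathbb E\,C\otimes C=K_0+\Sigma_G,\qquad K_0\succeq0,\quad \operatorname{range}K_0\subset\mathcal S_A.\tag{3.1}$$

Model (1.1) has $G=tI$.

### 3.1. Uniqueness of the noise shape.

Let $\gamma\in\mathbb R^n$. Let $\mathcal R$ consist of the $Y\in\mathbb S_n$ with $Y_{ab}=0$ whenever $\gamma_a+\gamma_b=0$. Equip $\mathcal R$ with a form

$$[Y,Y']=\sum_{a,b}\omega_{ab}Y_{ab}Y'_{ab},$$

where $\omega_{ab}=\omega_{ba}$ has the sign of $\gamma_a+\gamma_b$. The form is non-degenerate. Let $(p,q)$ be its signature.

**Lemma 3.1.** *Let $n\ge4$. Suppose that $\mathcal U_+,\mathcal U_-\subset\mathcal R$ are mutually orthogonal for this form, have dimensions $p$ and $q$, and are non-negative and non-positive, respectively. If each of them is jointly diagonalizable, then $\gamma=0$.*

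*Proof.* Let $\mathcal U_-\subset\mathcal S_A$ and $\mathcal U_+\subset\mathcal S_{A'}$, and suppose $\gamma\ne0$. Let $\gamma$ have $m_+$ positive, $m_-$ negative and $z$ zero entries, and put $m=n-z\geq1$.

As quadratic forms, all elements of $\mathcal R$ vanish on a coordinate subspace $L$ of dimension $z$. Among the linear forms given by the columns of $A$, some $z$ are independent on $L$, and then so are their squares. Hence the elements of $\mathcal S_A$ that vanish on $L$ form a space of dimension at most $m$. The same holds for $A'$. Counting positions $a\le b$, we obtain

$$\tfrac12m_+(m_++1)+zm_+\le p\le m,\qquad \tfrac12m_-(m_-+1)+zm_-\le q\le m .$$

Adding these gives $z\le1$. If $z=1$, it also gives $m_\pm\le1$, so that $n\le3$. Thus $z=0$. By symmetry assume $m_+\ge m_-$. Then $\tfrac12m_+(m_++1)\le n\le2m_+$, which leaves only $m_+=m_-=3$ and $m_+=m_-=2$.

*The case $n=6$.* Since $p,q\le6$, all sums of a positive and a negative entry of $\gamma$ vanish. So $\mathcal R$ consists of block diagonal matrices, with a positive and a negative $3\times3$ block, and $\mathcal U_-=\mathcal S_A$. For each column $a$ of $A$, the matrix $aa^T$ is block diagonal and non-positive for the form. Hence $a$ is supported in the negative block. This puts six independent vectors in $\mathbb R^3$, a contradiction.

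*The case $n=4$.* Order the entries as $\gamma_1\ge\gamma_2>0>\gamma_3\ge\gamma_4$. Since $p,q\le4$, at most one of the four mixed sums is positive and at most one is negative. The largest is $\gamma_1+\gamma_3$ and the smallest is $\gamma_2+\gamma_4$, so the other two vanish. Thus $\gamma=(c,d,-d,-c)$ with $c\ge d>0$.

Suppose first that $c=d$. Then $\mathcal R$ consists of block diagonal matrices with two $2\times2$ blocks, and $\mathcal U_-$ has dimension three. It meets the positive block only in zero, so it projects onto the negative block.

If $\mathcal U_-$ contains an invertible $Y_0$, the matrices $Y_0^{-1}Y$ with $Y\in\mathcal U_-$ commute. Their lower blocks then form a three-dimensional commutative space of $2\times2$ matrices, and no such space exists. If $\mathcal U_-$ contains no invertible matrix, it is spanned by $aa^T$ for three columns $a$ of $A$. As before, these three independent vectors would be supported in the negative block, which is impossible.

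Suppose finally that $c>d$. Then $\mathcal R=\{Y:Y_{14}=Y_{23}=0\}$. The positive positions are $11,12,22,13$, and the negative ones are $33,34,44,24$. Hence $\mathcal U_-=\mathcal S_A$ and $\mathcal U_+=\mathcal S_{A'}$.

The space $\mathcal U_-$ projects onto the negative positions, so some column $a$ of $A$ has $a_3a_4\ne0$. Since $aa^T\in\mathcal R$, its support is exactly $\{3,4\}$. In the same way, some column $a'$ of $A'$ has support exactly $\{1,3\}$. Then

$$[aa^T,a'a'^T]=\omega_{33}\,a_3^2\,a_3'^2\ne0,$$

contrary to orthogonality. □

**Theorem 3.2.** *Let $n\ge4$.*

*(a) Suppose $K_0+\Sigma_G=K_0'+\Sigma_{G'}$, where $G,G'\succ0$ and the operators $K_0,K_0'\succeq0$ have jointly diagonalizable ranges. Then $G=G'$ and $K_0=K_0'$.*

*(b) Suppose $\Gamma\succ0$, $H\in\mathbb S_n$, and $\operatorname{tr}(Y\Gamma YH)=0$ for every $Y\in\mathbb S_n$ with zero diagonal. Then $H=0$.*

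*Proof.* (a) After a congruence, $G'=I$ and $G=\operatorname{diag}(e^{\gamma_a})$. The operator $Q=K_0'-K_0=\Sigma_G-\Sigma_{G'}$ multiplies entry $(a,b)$ by $2(e^{\gamma_a+\gamma_b}-1)$. Its range is $\mathcal R$. The form $[Y,Y']=\langle Y,Q^+Y'\rangle$, with $Q^+$ the pseudo-inverse, is of the kind considered above.

Two positive semidefinite forms can be diagonalized together. So there are linearly independent $Y_j$ and numbers $s_j,s_j'\ge0$ with

$$K_0=\sum_js_j\,Y_j\otimes Y_j,\qquad K_0'=\sum_js_j'\,Y_j\otimes Y_j .$$

The $Y_j$ with $s_j\ne s_j'$ form an orthogonal basis of $\mathcal R$, with $[Y_j,Y_j]=1/(s_j'-s_j)$. Those with $s_j>s_j'$ lie in the range of $K_0$, and those with $s_j'>s_j$ lie in the range of $K_0'$. Their spans satisfy the hypotheses of Lemma 3.1. Hence $\gamma=0$.

(b) After a congruence, $\Gamma=I$ and $H=\operatorname{diag}(\gamma)$, while $Y$ ranges over $\mathcal S_A^\perp$ for some $A$. Put $QY=HY+YH$, and again use the form given by $Q^+$ on $\mathcal R$.

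By hypothesis and polarization, the form vanishes identically on $\mathcal N=Q(\mathcal S_A^\perp)$. Since $[Y',QY]=\langle Y',Y\rangle$ for $Y'\in\mathcal R$, the orthogonal complement of $\mathcal N$ for this form is $\mathcal R\cap\mathcal S_A$. The quotient $(\mathcal R\cap\mathcal S_A)/\mathcal N$ has signature $(p-r,q-r)$, where $r=\dim\mathcal N$. Split it into orthogonal positive and negative parts. Their preimages have dimensions $p$ and $q$ and lie in $\mathcal S_A$, so Lemma 3.1 gives $\gamma=0$. □

### 3.2. A consistent congruence preserving criterion.

Let $\theta=(B,P,\Gamma)$. Here $B$ is any $n\times n$ matrix, $P\succeq0$, and $\Gamma\succ0$ has unit diagonal. Put

$$\mathcal K(P,\Gamma)=\sum_{k,l}P_{kl}\,E_{kk}\otimes E_{ll}+\Sigma_\Gamma,$$

and, with $M_i=BC_iB^T$ and the Hilbert–Schmidt norm,

$$J_4(\theta)=\Big\|\frac1N\sum_{i=1}^NM_i\otimes M_i-\mathcal K(P,\Gamma)\Big\|+\frac{\operatorname{tr}P+\operatorname{tr}\Gamma^{-1}}{\sqrt N}.\tag{3.2}$$

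The data enter only through the $M_i$. The $B$-components of the minimizers therefore form an equivariant estimator. It needs no knowledge of $\nu$ or of the noise level.

**Proposition 3.3.** *Let $n\ge4$. Let the noise matrices be i.i.d., centered and independent of the $\Lambda_i$, with finite fourth moments and covariance $\Sigma_G$ for some $G\succ0$. With probability tending to one, $J_4$ has a minimizer. The largest error of a minimizer is $O_P(N^{-1/2})$.*

*Proof.* Define $\Xi(\theta)=\mathbb E[BCB^T\otimes BCB^T]-\mathcal K(P,\Gamma)$. Rescale the columns of $A$, and $\Lambda$ accordingly, so that $\Gamma_0=A^{-1}GA^{-T}$ has unit diagonal. Then $\theta_0=(A^{-1},R,\Gamma_0)$ is a zero of $\Xi$.

*The zeros of $\Xi$.* At any zero, $B$ is invertible because $\mathcal K(P,\Gamma)\succ0$. The zero therefore gives a second decomposition (3.1). By Theorem 3.2(a), $B^{-1}\Gamma B^{-T}=G$, and $B$ diagonalizes every matrix in the range of $K_0$.

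This range is spanned by the matrices $A\operatorname{diag}(r)A^T$, where $r$ runs over the columns of $R^{1/2}$. That family has modulus of uniqueness $|\rho|<1$. By [1, Theorem 2.3], such a family has a unique joint diagonalizer up to row scaling and permutation. The condition $\operatorname{diag}(\Gamma)=I$ fixes the scales up to sign. So the zeros of $\Xi$ are the finitely many images of $\theta_0$ under signed permutations.

*The differential at $\theta_0$.* Let $(XA^{-1},\dot P,\dot\Gamma)$ lie in its kernel, with $\operatorname{diag}(\dot\Gamma)=0$. Put $Z=X\Lambda+\Lambda X^T$ and $H=X\Gamma_0+\Gamma_0X^T-\dot\Gamma$. Then the operator

$$\mathbb E[Z\otimes\Lambda+\Lambda\otimes Z]-\sum_{k,l}\dot P_{kl}E_{kk}\otimes E_{ll}+\big(Y\mapsto2HY\Gamma_0+2\Gamma_0YH\big)$$

is zero. Its quadratic form at a matrix $Y$ with zero diagonal is $4\operatorname{tr}(Y\Gamma_0YH)$. Hence $H=0$ by Theorem 3.2(b).

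Pairing $S_{kl}$ with $E_{jj}$ now gives $X_{kl}R_{lj}+X_{lk}R_{kj}=0$ for $k\neq l$. Taking $j=k,l$ and using $|\rho|<1$, we get $X^\circ=0$. The diagonal of $H=0$ then gives $X=0$. Consequently $\dot\Gamma=0$ and $\dot P=0$.

Thus the differential is injective at every zero. On any compact set of parameters, the distance to the zero set is therefore at most a constant times $\|\Xi(\theta)\|$.

*Conclusion.* Let $\hat K=N^{-1}\sum_iC_i\otimes C_i$. Given $\varepsilon>0$, Chebyshev's inequality provides $L$ such that $\|\hat K-K\|\le LN^{-1/2}$ with probability at least $1-\varepsilon$. Work on this event, with $N$ so large that $\hat K\succeq K/2\succ0$.

We have $J_4(\theta_0)=O(N^{-1/2})$. On the set $\{J_4\le J_4(\theta_0)\}$, the penalty therefore bounds $P$ and $\Gamma^{-1}$. The first term of $J_4$ then bounds $B$, because

$$\operatorname{tr}\Big(N^{-1}\sum_iM_i\otimes M_i\Big)\ge\lambda_{\min}(\hat K)\,\|B\|_2^4 .$$

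So this set lies in a compact set that does not depend on $N$, and minimizers exist. Each satisfies $\|\Xi(\theta)\|=O(N^{-1/2})$, and hence lies within $O(N^{-1/2})$ of a zero of $\Xi$. □

### 3.3. On the minimum dimension needed.

For $n\le3$ we construct two centered Gaussian models with the same law and different joint diagonalizers.

For $n=2$, take $G=\operatorname{diag}(7,1)$, $G'=\operatorname{diag}(1,7)$ and $Y=2I+S_{12}$. By (1.3),

$$\Sigma_G-\Sigma_{G'}=96\,(E_{11}\otimes E_{11}-E_{22}\otimes E_{22}).$$

With independent standard Gaussians $\zeta_1,\zeta_2$, the matrices

$$\zeta_1Y+\sqrt{96}\,\zeta_2E_{22}+W_G\qquad\text{and}\qquad \zeta_1Y+\sqrt{96}\,\zeta_2E_{11}+W_{G'}$$

therefore have the same law. Each signal lies in a definite pencil with distinct eigenvalues, so it is jointly diagonalizable with $|\rho|<1$. The two pencils together span three dimensions, so they do not lie in a common $\mathcal S_A$.

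For $n=3$, take $G=\operatorname{diag}(7,1,1)$ and $G'=\operatorname{diag}(1,1,7)$. Put $(V_1,V_2)=(4E_{33},S_{23})$ and $(V_1',V_2')=(4E_{11},S_{12})$. Then

$$\Sigma_G-\Sigma_{G'}=6\sum_j\big(V_j'\otimes V_j'-V_j\otimes V_j\big).$$

Define

$$T=\begin{bmatrix}-1/2&1/4\\1/4&0\end{bmatrix},\qquad U_j=V_j+\sum_kT_{jk}V_k',\qquad U_j'=V_j'+\sum_kT_{jk}V_k .$$

Since $\|T\|_2<1$, there is a centered Gaussian vector $\zeta$ with covariance $6(I-T^2)^{-1}$. The covariance of $\sum_j\zeta_jU_j$ minus that of $\sum_j\zeta_jU_j'$ is $6\sum_j(V_j\otimes V_j-V_j'\otimes V_j')$, because the mixed terms cancel. Hence $\sum_j\zeta_jU_j+W_G$ and $\sum_j\zeta_jU_j'+W_{G'}$ have the same law.

It remains to examine the signals. We have

$$\det(U_1+sU_2)=\det\begin{bmatrix}s-2&1/4&0\\1/4&0&s\\0&s&4\end{bmatrix}=-s^3+2s^2-\tfrac14 .$$

This alternates in sign at $s=-1,0,1,2$, so the pencil has three distinct real eigenvalues. It is therefore jointly diagonalizable, and the signal has $|\rho|<1$. The same holds for the primed pencil, which is obtained by exchanging coordinates $1$ and $3$. The four matrices $U_j,U_j'$ are linearly independent, so they do not lie in a common $\mathcal S_A$.

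In both dimensions, the congruence by $\sqrt t\,G^{-1/2}$ turns the first model into (1.1), and the congruence by $\sqrt t\,G'^{-1/2}$ does the same for the second. An equivariant estimator that is consistent for all instances of (1.1) would thus converge to two different answers on data with a single law. Together with Proposition 3.3, this proves our main result.

**Theorem 3.4.** *Fix $t>0$ in (1.1). There is an equivariant estimator that is consistent for every non-singular $A$ and every $\nu$ with finite moments and $|\rho|<1$ if and only if $n\ge4$. For $n\ge4$, minimizing (3.2) gives such an estimator, with error $O_P(N^{-1/2})$. For $n=2,3$, no such estimator exists even if $\nu$ is restricted to centered Gaussian laws.*

## 4. A convex program for the noise shape.

The criterion $J_4$ is not convex, and we make no claim about the cost of minimizing it. Under a conditioning assumption there is a simpler method, which takes the largest noise that the data can accommodate:

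$$\text{maximize }\det G'\quad\text{subject to}\quad G'\succeq0,\quad \Sigma_{G'}\preceq\hat K.\tag{4.1}$$

This program is equivariant and has a compact feasible set. Along a geodesic $G_s=Fe^{sH}F^T$, the function $\log\det G_s$ is linear. Each $\operatorname{tr}(XG_sXG_s)$ is a non-negative combination of exponentials, and so is convex. Thus (4.1) is geodesically convex on the positive definite cone. For this kind of convexity in Kronecker covariance models, see [15].

Let $\tilde A$ be $G^{-1/2}A$ with its columns $a_k$ normalized to unit length. Let $\sigma$ be the least eigenvalue of the matrix $[(a_k^Ta_l)^2]$, and put $\kappa=\|\tilde A\|_2^2/\sigma$. Schur's product theorem gives $\kappa\le\operatorname{cond}(\tilde A)^2$.

**Theorem 4.1.** *Let $K$ satisfy (3.1) with $G\succ0$, and suppose $n+2>12\kappa$. If $e^{-\varepsilon}K\preceq\hat K\preceq e^\varepsilon K$, then every solution $\hat G$ of (4.1) satisfies*

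$$\big\|\log(G^{-1/2}\hat GG^{-1/2})\big\|_2\le\Big(\frac12+n+\frac{2n(n+4\kappa)}{n+2-12\kappa}\Big)\varepsilon .$$

*In particular, $G$ is the unique solution when $\hat K=K$.*

*Proof.* We may assume $G=I$. Let $\mathcal P$ be the orthogonal projection onto $\mathcal S_A$, and let $\mathcal Q$ be the complementary projection. For $H\in\mathbb S_n$, write $\mathcal L_HX=(HX+XH)/2$.

Let $Y_j$ be an orthonormal basis of $\mathcal S_A$, and put $\Theta=\sum_jY_j^2$. We have $\mathcal P\preceq\sigma^{-1}\sum_ka_ka_k^T\otimes a_ka_k^T$. Hence

$$x^T\Theta x=\operatorname{tr}(\mathcal P\mathcal L_{xx^T})\le\sigma^{-1}\sum_k(a_k^Tx)^2,$$

so that $\Theta\preceq\kappa I$.

The matrix $e^{-\varepsilon/2}I$ is feasible. So $\hat G=e^{\varepsilon/2}e^H$ with $\operatorname{tr}H\ge-n\varepsilon$. For $X\perp\mathcal S_A$, the constraint gives $\operatorname{tr}(Xe^HXe^H)\le\|X\|_F^2$. Using $e^s\ge1+s$ in an eigenbasis of $H$, we obtain $\mathcal Q\mathcal L_H\mathcal Q\preceq0$.

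Write $H=H_+-H_-$ for the positive and negative parts, and $h_\pm=\operatorname{tr}H_\pm$. Let $F$ be the orthogonal projection onto the range of $H_+$. Since $\mathcal L_F\succeq0$,

$$0\ge\operatorname{tr}(\mathcal Q\mathcal L_H\mathcal Q\mathcal L_F)=\operatorname{tr}(\mathcal L_H\mathcal L_F)-2\operatorname{tr}(\mathcal P\mathcal L_H\mathcal L_F)+\operatorname{tr}(\mathcal P\mathcal L_H\mathcal P\mathcal L_F).$$

The three traces on the right satisfy

$$\operatorname{tr}(\mathcal L_H\mathcal L_F)=\tfrac14\big((n+2)h_++\operatorname{tr}H\operatorname{tr}F\big)\ge\tfrac14\big((n+2)h_+-n^2\varepsilon\big),$$

$$\operatorname{tr}(\mathcal P\mathcal L_H\mathcal L_F)=\tfrac12\operatorname{tr}\Big(H\sum_jY_jFY_j\Big)+\tfrac12\operatorname{tr}(H_+\Theta)\le\kappa h_+,$$

$$\operatorname{tr}(\mathcal P\mathcal L_H\mathcal P\mathcal L_F)\ge-\operatorname{tr}(\mathcal P\mathcal L_{H_-})\ge-\kappa h_- .$$

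The second line uses $0\preceq\sum_jY_jFY_j\preceq\Theta$, and the third uses $0\preceq\mathcal L_F\preceq\mathcal I$. Since $h_-\le h_++n\varepsilon$, we conclude that

$$(n+2-12\kappa)\,h_+\le n(n+4\kappa)\,\varepsilon .$$

The result follows from $\|H\|_2\le2h_++n\varepsilon$. □

Under the assumptions of Proposition 3.3 and Theorem 4.1, we therefore have $\hat K-\Sigma_{\hat G}=K_0+O_P(N^{-1/2})$. No two rows of $R$ are proportional. So for almost every $X_1,X_2\in\mathbb S_n$, the pencil $(K_0X_1,K_0X_2)$ has simple real eigenvalues, and its eigenvectors are the rows of $A^{-1}$. As in [9], one generalized eigenvalue problem now recovers $A^{-1}$, here with error $O_P(N^{-1/2})$.

## 5. Examples.

### 5.1. Example 1: exponential entries.

The first experiment in [1] draws the diagonal entries independently from the exponential law with mean one. The polynomial $g(x)=x(x-2)$ satisfies (2.5), with both non-zero expectations equal to $2$. The equations (2.6) become

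$$\sum_i[M_i]_{kl}\,[M_i]_{ll}\,\big([M_i]_{ll}-2\big)=0\quad(k\ne l),\qquad \frac1N\sum_i[M_i]_{ll}=1 .$$

The matrix $A^{-1}$ solves their limit for every $A$ and every $t$. By Proposition 2.2, it solves the limit of (1.2) at a positive noise level only when $A$ has orthogonal columns.

### 5.2. Example 2: Gaussian entries.

As in [1, §4.4], let the entries be i.i.d. Take them Gaussian with mean $m$ and variance $1-m^2>0$, so that $\rho=m^2$. Identity (2.4) holds with $\xi=\lambda_l-\lambda_k$ and $w=(1-\rho)(e_l-e_k)$. Hence every regular equation has

$$\sup_{\|A^{-1}\|_2\le1}|\beta_{kl}|\ge\frac1{36(1-\rho)} .$$

For the FFDIAG equation, $|\Phi_{kl}|\le1$ when $\|A^{-1}\|_2\le1$. Then (2.3) gives $|\beta_{kl}|\le1/(1-\rho)$.

In this model the best possible worst-case coefficient of $t^2$ in the bias is therefore of order $1/(1-\rho^2)$, and FFDIAG attains it up to a factor of $36$. The factor $1/(1-\rho^2)$, proposed in [1] as part of a condition number, thus also measures the error that survives averaging. For $n\ge4$, the criterion $J_4$ removes this error.

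## 6. Conclusions.

Adding matrices removes the first-order effect of noise on the standard NOJD criteria, but in general it leaves a bias of second order. For Gaussian diagonal factors, this holds for every smooth, regular, congruence preserving equation that is a sum over the matrices. For independent entries we determined exactly when such an equation can be bias-free at small noise. Among all equivariant estimators, consistency for every admissible law is possible exactly from dimension four on.

Two questions remain open. Our counterexample for $n=3$ uses special laws, and we have not classified the laws for which uniqueness fails in that dimension. We also do not have a convex method for arbitrarily ill-conditioned $A$.
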